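# When Can Volunteering Rescue Peer Review? Sharp Limits for Authors Unsure of Their Own Quality

Claude

*Autonomous unpublished manuscript*

## Abstract

A venue that cannot examine every submission needs authors to step back, yet authors know the quality of their work only roughly. We determine how much any scheme without money can achieve in the following model. A venue publishes $K$ of $N$ papers and can examine $B$ of them on average, without error. A paper's quality is its author's self-assessment plus an independent error with a continuous log-concave density.

For self-interested authors and large $N/B$, the least loss of average quality that can be guaranteed across populations is asymptotically $\log(N/B)/\Theta$. The constant $\Theta$ is given explicitly by $R=B/K$ and the hazard rate of the error, and a voluntary lottery with dominant strategies attains it. For populations with an exponential upper tail there is, apart from one boundary case, a critical capacity $R_c$. Above it, the loss stays bounded as submissions grow. Below it, the best mechanism delivers a limiting share $(R-1)/(R_c-1)$ of the ideal quality. When quality and self-assessment are jointly normal with correlation $\rho$, keeping pace takes $R=(N/K)^{1-\rho^2+o(1)}$. Under regularity conditions, authors who also put a weight $O(K/\sqrt N)$ on the literature cannot exceed these limits.

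## 1 Introduction

Scientific venues increasingly receive more manuscripts than they can read with care, and independent committees often disagree about which to accept [1]. One response is to examine fewer papers and let authors help decide which. Authors have information that editors lack, but they also want to be published.

Their information is far from perfect. At NeurIPS 2021, co-authors who ranked the same pair of their own papers disagreed about a third of the time [2]. A poor review therefore does not show that an author exaggerated, even when the review is correct.

Theoretical work has studied self-selection driven by submission costs [3, 4, 5], quotas [6] and the cost of producing research [7]. Tang, Handfield and Garcia [8] propose a voluntary route, in which authors who care about the literature accept a risk of random rejection before review. They analyse one lottery, for authors who know their quality exactly, and raise the broader question of how much voluntary cooperation could accomplish.

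That question belongs to the theory of allocation with verification. Ben-Porath, Dekel and Lipman [9] and Erlanson and Kleiner [10] find optimal mechanisms when agents know their values and checks are exact. Fotakis, Tzamos and Zampetakis [11] show that logarithmically many exact checks can suffice in utilitarian voting. Imperfect checks are studied in [12, 13]. The closest information structure is that of Khalfan [14], in which an inspection can reveal more than the agent knows. Our concern is how the best achievable quality depends on scale and capacity when many such agents compete.

We ask two questions. What is the best guarantee that any mechanism without money can offer? And when can a venue with fixed capacity keep selecting well as submissions grow without bound?

Both answers use a lottery in which each author may name the standard by which her paper will be judged. Its exponential odds come from the exponential mechanism [15, 11]. Its order of examination follows Weitzman's search rule and its descending-price form [16, 17]. Our treatment of concern for the literature uses the square-root bound on individual influence from public goods theory [18, 19].

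We first identify the quantity that limits every mechanism (Section 2). We then show that, for self-interested authors, the lottery attains the best worst-case guarantee to leading order (Section 3). We find the critical capacity for a given population (Section 4), and the rate at which capacity must grow when quality is normally distributed (Section 5). All proofs are in the Supplementary Material (SI).

## 2 The cost of uncertainty

A venue receives $N$ submissions and publishes $K$. Paper $i$ has quality
$$q_i=m_i+\xi_i .$$
Its author knows the *self-assessment* $m_i$ but not the *error* $\xi_i$. All these variables are independent. Self-assessments have a density $f$ with finite mean, which we call the *population*. Errors have a commonly known density $g$ that is log-concave and continuous on $\mathbb R$. Normal, logistic, Laplace and triangular errors all qualify.

A *mechanism* is any procedure, fixed in advance, for exchanging messages with authors, examining papers and publishing $K$ of those examined. It may be random and adaptive, but it uses no payments. An examination reveals $q_i$ exactly. Since the venue could add noise itself, our impossibility results also cover noisy review.

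A mechanism has *capacity* $B$ if it examines at most $B$ papers in expectation in equilibrium. We take $K<B\le N$ and write $R=B/K$.

Author $i$ receives the payoff
$$\mathbf 1\{i\text{ is published}\}+sW .$$
Here $W\in[0,1]$ is any measure of the literature that is common to all authors and depends on the published set and the true qualities. Following [8], we call $s\ge0$ *epistemic concern*. Authors are *self-interested* if $s=0$. Concern enters our bounds through
$$\kappa=s\sqrt N/K .$$
Whenever $s>0$ we assume that $J=\int g'^2/g$ is finite. Terms multiplied by $\kappa$ are zero when $s=0$.

Let $Q$ be the expected average quality of the published papers, and $Q^{\max}$ that of the $K$ best submissions. The *loss* is $Q^{\max}-Q$. Let $Q^*$ be the supremum of $Q$ over all mechanisms and Bayes–Nash equilibria with capacity $B$, including mechanisms tailored to $f$.

For $x>1$, define $z(x)$ by $\Pr(\xi\ge z(x))=1/x$, and put
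$$h(x)=x\,g(z(x)),\qquad h(1)=0. \tag{1}$$
Thus $h(x)$ is the hazard rate of the error at its upper $1/x$ quantile. For normal errors with standard deviation $\eta$, we have $h(x)\sim\sqrt{2\log x}/\eta$ as $x\to\infty$.

To see why $h$ matters, note that on average at least one examined paper in $R$ is published. Suppose an author faces a test that she passes with probability $1/R$. A colleague whose self-assessment is lower by a small amount $t$ can copy her, and his chance is lower by a proportion of at most about $t\,h(R)$. So $h(R)$ limits how fast publication chances can rise with self-assessment. If the population thins out faster than this, the weaker majority fills the slots.

## 3 The optimal claim lottery

The *claim lottery* with *pressure* $\theta>0$ has three steps.

1. Each author either opts out or names a claim $r_i$. Opting out counts as $r_i=+\infty$.
2. Paper $i$ joins a queue at position $r_i+E_i/\theta$, where the $E_i$ are independent standard exponential variables.
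3. The venue repeatedly takes the highest unpublished paper, until $K$ are published. A paper taken for the first time is examined. It is published if $q_i\ge r_i$, and otherwise drops to position $q_i$. A paper taken for the second time is published.

Participation is voluntary. An author who opts out is examined for certain and ranked by her quality. An entrant risks never being examined, in return for a bonus if her paper meets her claim.

When $\theta=h(R)$, entering with the claim $m_i+z(R)$ is a dominant strategy for a self-interested author. The lottery then has capacity $B$, and its loss is at most
$$\frac{1+\log(N/B)}{h(R)} \tag{2}$$
for every list of self-assessments (SI Section S2).

The venue can improve this guarantee by drawing $\theta$ at random and announcing it before claims are made. This helps because no population is hard at every pressure. Define
$$\Theta(R)=\inf_{y>R}\ \frac1{y-R}\int_1^y h(x)\,dx , \tag{3}$$
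which lies between $h(R)$ and $2h(R)$.

**Theorem 1** (Worst-case loss). *Let $\Lambda=\log(N/B)\to\infty$, with $K$, $R$ and $g$ allowed to vary.*

*(a) Let $s=0$. There is a claim lottery with randomly drawn pressure, not depending on $f$, that has dominant strategies, capacity $B$ and loss at most $(1+o(1))\Lambda/\Theta(R)$ for every list of self-assessments.*

*(b) There is a log-concave population, depending on the parameters, for which*
$$Q^{\max}-Q^*\ge(1-o(1))\,\frac{\Lambda}{\Theta(R)} .$$
*This holds for $s=0$, and more generally whenever $\chi:=\kappa\,(1+\sqrt J/h(R))$ is $o(\Lambda)$.*

The pressure in part (a) is almost uniform on $[0,\Theta(R)]$. Part (b) applies to compulsory schemes and to venues that know the population, so neither power improves the leading term.

For normal errors with $R\to\infty$, the optimal worst-case loss is
$$(1+o(1))\ \eta\,\frac{\log(N/B)}{\sqrt{2\log(B/K)}} . \tag{4}$$

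If self-assessments were reported honestly, the venue could publish the $K$ highest and, with normal errors, lose at most $\eta\sqrt{2\log(N/K)}$. At fixed $R$, incentives raise the worst-case loss to order $\log(N/K)$.

## 4 Volunteering at fixed capacity

We now fix the population and $R$, and let $N/K$ grow. If self-assessments are unbounded above, the best submissions keep improving and $Q^{\max}\to\infty$. A venue that ignores authors' messages, such as one using a blanket lottery, has bounded $Q$ (SI Section S1). Its share of the ideal quality tends to zero.

Volunteering can do much better. Call $f$ *regular with tail rate* $\lambda\in[0,\infty]$ if:

- on some half-line $[m_0,\infty)$ it is positive and continuously differentiable, with $\int_{m_0}^\infty f'^2/f<\infty$; and
- $-f'(m)/f(m)\to\lambda$ as $m\to\infty$.

The *critical capacity* is
$$R_c=\inf\{x\ge1:h(x)\ge\lambda\}\in[1,\infty].$$

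**Theorem 2** (Critical capacity). *Fix $g$, $R>1$ and a regular population with tail rate $\lambda$. Exclude the boundary case in which $h(x)=\lambda$ for all large $x$. If $s=0$ and $N/K\to\infty$, then*
$$\frac{Q^*}{Q^{\max}}\ \longrightarrow\ \begin{cases}1,&R\ge R_c,\\[4pt] \dfrac{R-1}{R_c-1},&R<R_c,\end{cases}$$
*where the limit is zero if $R_c=\infty$. If $R>R_c$, the claim lottery with pressure $h(R)$ has loss at most $1/(h(R)-\lambda)+o(1)$. For $s>0$ with $\kappa$ bounded, the displayed value is an upper bound on $\limsup Q^*/Q^{\max}$.*

Above $R_c$, self-interested volunteers keep the loss bounded however large the field becomes. Below it, no mechanism avoids losing a fixed share.

The threshold is very sensitive to self-knowledge. With normal errors, $R_c$ is about $2.6$ when $\lambda\eta=1$, about $17$ when $\lambda\eta=2$, and about $280$ when $\lambda\eta=3$. In the last case, ten examinations per published paper yield a limiting share of about 3%. Honest reporting would yield a limiting share of one in all three cases, so the shortfall is due to incentives.

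## 5 The pace of growth

A normal population has $\lambda=\infty$, so no fixed capacity is enough. For such thin-tailed populations, capacity sets a ceiling on the quality that the venue can select for.

**Theorem 3** (Quality ceiling). *Let errors be $\mathcal N(0,\eta^2)$ and let $R\ge2$. Let $f=e^{-V}$, where $V\in C^2(\mathbb R)$, $V''\ge1/v>0$ and $\int V'^2f<\infty$. Define $m_R$ by $V'(m_R)=h(R)$, and put*
$$c=m_R+z(R).$$
*Let $Q^{\rm cap}$ be the expected average of the $K$ largest values of $\min(q_i,c)$. For all $N,K,B$,*
$$Q^*\le Q^{\rm cap}+C(1+\kappa),$$
*where $C$ depends only on $f$ and $\eta$. For $s=0$, the claim lottery with pressure $h(R)$ achieves $Q\ge Q^{\rm cap}-\sqrt v$.*

For self-interested authors, the same lottery is therefore within an additive constant of the optimum for each of these populations, at every scale.

**Corollary** (Normal populations). *Let $m_i\sim\mathcal N(0,\rho^2)$ and $\xi_i\sim\mathcal N(0,1-\rho^2)$, so that the fixed number $\rho\in(0,1)$ is the correlation between self-assessment and quality. If $s=0$ and $R\to\infty$, then*
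$$\frac{Q^*}{Q^{\max}}\sim\min\left\{1,\ \sqrt{\frac{\log R}{(1-\rho^2)\log(N/K)}}\right\}.$$

Keeping pace thus takes $(N/K)^{1-\rho^2+o(1)}$ examinations per published paper. The exponent is the share of the variance in quality that authors cannot see. At $\rho=1/2$ it is $3/4$.

## 6 Discussion

Tang, Handfield and Garcia identify two obstacles to good selection at scale: review becomes noisier, and each scientist's influence is diluted. Our results add a third. Even with perfect review, authors' uncertainty limits how much of their knowledge a venue can use. In the regime of SI Section S5, this obstacle determines the leading term of the loss, and load-dependent review noise does not affect it.

Modest epistemic concern does not lift the limit. For fixed $s$, the quantity $\kappa$ is bounded whenever $K$ grows at least as fast as $\sqrt N$. Conversely, our positive results need no concern at all, because entrants are compensated by the lottery itself. We prove those results only for $s=0$.

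The model has limitations. The venue must commit to its rule and know the error distribution, and capacity is constrained only on average. Publication has a constant value, whereas in [8] its value depends on quality. There are no submission costs, resubmissions or cheap editorial signals. Theorems 1 and 2 are asymptotic, and convergence may be slow.

The results suggest an empirical question: how does the upper tail of authors' errors compare with the upper tail of their self-assessments? In this model, that comparison decides whether volunteering can succeed at a given capacity.

## Materials and Methods

All results are analytical. We study the lottery by representing its outcome as a ranking of independent indices (SI Section S2). The impossibility results follow from one inequality, obtained by averaging the incentive to imitate a slightly more confident author (SI Section S3). SI Section S4 applies both tools to fixed populations. Logarithms are natural, and $x_+=\max(x,0)$.

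# Supplementary Material

## S1 Model details

### S1.1 The error distribution

Let $G$ be the distribution function of $\xi$, and let $\bar G=1-G$. Both are log-concave [20], so the hazard rate $g/\bar G$ is nondecreasing. A continuous log-concave density is uniformly and absolutely continuous, with $g'\in L^1$. Write $\ell=-g'/g$, which is nondecreasing on the support.

Put $I(a)=g(\bar G^{-1}(a))$, with $I(0)=I(1)=0$. Since $I'(a)=\ell(\bar G^{-1}(a))$, the function $I$ is concave. Hence $h(x)=xI(1/x)$ is continuous, concave and nonnegative on $[1,\infty)$. It is therefore nondecreasing, and strictly increasing until it reaches its supremum.

We record three consequences for (3).

- Monotonicity gives $\Theta(R)\ge h(R)$, and letting $y\to\infty$ gives $\Theta(R)\le\sup h$.
- Concavity with $y=2R-1$ gives $\Theta(R)\le2h(R)$.
- Taking $y=tR$ gives $\Theta(R)\le\frac t{t-1}h(tR)$ for every $t>1$. For normal errors $h(tR)/h(R)\to1$ as $R\to\infty$, so $\Theta(R)\sim h(R)$. Thus (4) follows from Theorem 1.

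### S1.2 Averages over published papers

Let $S$ be the published set. For quantities $F_i$ attached to papers, write
$$\langle F\rangle=\frac1K\,\mathbb E\sum_{i\in S}F_i,\qquad \langle F\rangle_{\rm ex}=\frac1K\,\mathbb E\sum_{i\text{ examined}}F_i .$$
A function $u$ of the self-assessment stands for $F_i=u(m_i)$. Published papers are examined, so
$$0\le\langle u\rangle_{\rm ex}-\langle u\rangle\le R-1\qquad\text{when }0\le u\le1. \tag{S1}$$

Until paper $i$ is examined, nothing that happens depends on $\xi_i$. The event that it is examined is therefore independent of $\xi_i$. The hazard rate is at least $h(R)$ above $z(R)$, so
$$\langle(\xi-z(R))_+\rangle\le R\,\mathbb E(\xi-z(R))_+\le 1/h(R). \tag{S2}$$
If messages are ignored, examination is independent of $q_i$ itself, and $Q\le R\,\mathbb Eq_+$.

Put $d=\lfloor N/K\rfloor\ge N/(2K)$, and let $M$ be the largest of $d$ independent qualities. Choosing the best paper in each of $K$ disjoint groups gives
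$$Q^{\max}\ge\mathbb EM. \tag{S3}$$

Finally, let $\zeta_i\sim\mathcal N(0,\nu^2)$, and let $S$ be any random set of size $K$. Jensen's inequality gives $e^{t\langle\zeta\rangle}\le(N/K)e^{t^2\nu^2/2}$ for all $t>0$. Hence
$$\langle\zeta\rangle\le\nu\sqrt{2\log(N/K)}. \tag{S4}$$
Applied to the errors of the $K$ best papers, this proves the bound for honest reporting in Section 3.

## S2 Analysis of the claim lottery

In this section $s=0$ and the self-assessments are fixed. Define the *index*
$$A_i=\min(q_i,r_i)+e_i/\theta,\qquad e_i=E_i\,\mathbf 1\{q_i\ge r_i\}.$$
A paper's position is always at least its index, and it is published only when its index is at least every remaining position. So $S$ consists of the $K$ largest indices. Ties have probability zero.

**Proposition 1** (Dominant claims). *Let $x>1$ and $\theta=h(x)$. The index under the claim $m_i+z(x)$ stochastically dominates the index under any other claim, and also $q_i$. This claim is a dominant strategy. When all authors use it, at most $xK$ papers are examined in expectation.*

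*Proof.* Let $H(t)=e^{\theta t}\bar G(t)$. Considering the cases $r\ge a$ and $r<a$ separately, the claim $r$ gives
$$\Pr(A_i\ge a)=e^{-\theta(a-m_i)}\,H\big(\min(r,a)-m_i\big).$$
The hazard rate equals $\theta$ at $z(x)$, so $H$ is nondecreasing before $z(x)$ and nonincreasing after it. Thus $r=m_i+z(x)$ maximises this probability for every $a$ at once. Opting out gives $A_i=q_i$. The other indices are independent of $A_i$ and unaffected by $r$, which proves dominance.

Each paper meets its claim with probability $1/x$, independently of whether it is examined. Every examined paper that meets its claim is published, so there are at most $K$ such papers. $\square$

We evaluate the lottery at these claims, and write $Q(\theta)$ and $\varepsilon(\theta)$ for its quality and loss. The next bound is analogous to integrating the mean energy of a Gibbs distribution over inverse temperature.

**Proposition 2** (Sum rule). *Let $1<x_0\le N/K$ and $\theta_0=h(x_0)$. If $T=\theta_0$, or if $\theta_0<T<\sup h$, then*
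$$\theta_0\,\varepsilon(\theta_0)+\int_{\theta_0}^T\varepsilon(\theta)\,d\theta\le1+\log\frac N{Kx_0}.$$

*Proof.* Let $a(\theta)=\langle A\rangle$ be the expected average of the $K$ largest indices. The indices are independent and dominate the qualities, so $a(\theta)\ge Q^{\max}$. In particular,
$$\varepsilon(\theta)\le\langle A-q\rangle. \tag{S5}$$

Put $\Gamma(\theta)=\theta\,(a(\theta)-Q^{\max})\ge0$. At pressure $\theta_0$, with $t=\log(N/(Kx_0))\ge0$,
$$\Gamma(\theta_0)+\theta_0\varepsilon(\theta_0)=\theta_0\langle A-q\rangle\le\langle e\rangle\le t+\frac NK\,\mathbb E(e_1-t)_+=t+1. \tag{S6}$$

Now let $\theta'<\theta$. Use at pressure $\theta'$ the claims that are optimal at $\theta$. The resulting indices satisfy
$$\theta'A_i'=\theta A_i-(\theta-\theta')\min(q_i,r_i)\ge\theta A_i-(\theta-\theta')q_i .$$
By Proposition 1, $a(\theta')$ is at least the expected average of the $K$ largest $A_i'$. Averaging instead over the set published at pressure $\theta$ gives
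$$\theta'a(\theta')\ge\theta a(\theta)-(\theta-\theta')Q(\theta).$$
Equivalently, $(\theta-\theta')\,\varepsilon(\theta)\le\Gamma(\theta')-\Gamma(\theta)$.

So $\Gamma$ is nonincreasing and $\varepsilon\le-\Gamma'$ almost everywhere. Hence $\int_{\theta_0}^T\varepsilon\le\Gamma(\theta_0)$, and (S6) completes the proof. $\square$

Taking $x_0=R$ and $T=\theta_0$ proves (2).

**Proof of Theorem 1(a).** Write $\Theta=\Theta(R)$. Let $k$ be the inverse of $h$ on $[0,\sup h)$. It is convex and increasing, with $k(0)=1$. By (3), $\int_1^yh\ge(y-R)\Theta$ for every $y\ge1$. Therefore
$$\int_0^\Theta(k(\theta)-1)\,d\theta=\int_1^\infty(\Theta-h(x))_+\,dx=\sup_{y\ge1}\Big[(y-1)\Theta-\int_1^yh\Big]\le(R-1)\Theta. \tag{S7}$$

Put
$$\delta=1/\Lambda,\qquad x_0=1+\delta(R-1),\qquad\theta_0=h(x_0),\qquad T=(1-\delta)\Theta .$$
If $\theta_0\ge T$, then $h(R)\ge T$, and the fixed pressure $h(R)$ suffices by (2).

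Otherwise draw $t$ uniformly from $[0,T]$ and announce the pressure $\max(t,\theta_0)$. Convexity gives $k((1-\delta)\theta)-1\le(1-\delta)(k(\theta)-1)$. By (S7), it follows that $\mathbb E[k(t)-1]\le(1-\delta)(R-1)$. The expected number of examinations per slot is thus at most $x_0+\mathbb E[k(t)-1]\le R$.

Since $x_0\ge\delta R$, Proposition 2 bounds the expected loss by
$$\frac1T\Big[\theta_0\varepsilon(\theta_0)+\int_{\theta_0}^T\varepsilon\Big]\le\frac{1+\Lambda+\log\Lambda}{(1-1/\Lambda)\,\Theta}.\qquad\square$$

## S3 Limits on all mechanisms

### S3.1 The selection inequality

**Proposition 3** (Selection inequality). *Let $u:\mathbb R\to[0,1]$ be measurable. Let $\Phi$ be absolutely continuous on $\mathbb R$, with $\Phi'\in L^1$ and $0\le\Phi\le uf$. Put $\psi=-\Phi'/f$ on $\{f>0\}$ and $p=\langle u\rangle$. In every equilibrium of every mechanism,*
$$\langle\psi\rangle\le p\,h\!\left(\frac{\langle u\rangle_{\rm ex}}p\right)+\frac\kappa2\sqrt{\mathbb E\psi(m)^2+J\,\mathbb Eu(m)^2}. \tag{S8}$$
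*The first term on the right is read as zero if $p=0$.*

*Proof.* Suppose author $i$ has self-assessment $m$ but follows the equilibrium strategy of type $r$, where $f(r)>0$. Write her expected payoff as
$$\Pi_i(r,m)=P_i(r,m)+sW_i(r,m),$$
where $P_i$ is her publication probability.

Given her strategy, the outcome depends on $m$ only through $q_i$. So $\Pi_i(r,\cdot)$ is a bounded function integrated against a translate of $g$, and is continuous. Let $U_i(m)=\sup_r\Pi_i(r,m)$ for all real $m$. This is bounded and measurable, and in equilibrium it equals $\Pi_i(m,m)$ on $\{f>0\}$. For such $m$ and all $t>0$,
$$U_i(m)-U_i(m-t)\le\Pi_i(m,m)-\Pi_i(m,m-t). \tag{S9}$$

*(i) The publication term.* Under the strategy of type $m$, the paper is examined with a probability $w=w_i(m)$ that does not depend on $q_i$. Let $\phi(x)$ be its publication probability given that it is examined and $q_i=m+x$. With $a=\int\phi g$,
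$$P_i(m,m)=wa,\qquad P_i(m,m-t)=w\int\phi(x)g(x+t)\,dx .$$

The ratio $g(x+t)/g(x)$ is nonincreasing in $x$. By the Neyman–Pearson lemma, for given $a$ the last integral is smallest when $\phi=\mathbf 1\{x\ge y\}$, where $\bar G(y)=a$. Therefore
$$P_i(m,m)-P_i(m,m-t)\le w\,[\bar G(y)-\bar G(y+t)]\le t\,wI(a)+o(t).$$
The error is uniform in $m$, because $g$ is uniformly continuous.

Writing $P_i=P_i(m,m)$, we have $wI(a)=P_i\,h(w_i/P_i)$, read as zero when $P_i=0$. Use $\Phi\le uf$, and apply Jensen's inequality with the weights $P_iuf/(Kp)$. This gives
$$\sum_i\int P_i\,h(w_i/P_i)\,\Phi\,dm\le Kp\,h(\langle u\rangle_{\rm ex}/p).$$

*(ii) The epistemic term.* Let $\omega(x)\in[0,1]$ be the mean of $W$ under the strategy of type $m$, given $q_i=m+x$. Then
$$W_i(m,m)-W_i(m,m-t)=\int\omega(x)\,[g(x)-g(x+t)]\,dx .$$
Since $g'\in L^1$, this equals $t\,\mathbb E[W\ell(\xi_i)\mid m_i=m]+o(t)$, again uniformly in $m$.

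*(iii) Averaging.* Multiply (S9) by $\Phi(m)/t$ and integrate. The left side becomes
$$\int U_i(m)\,\frac{\Phi(m)-\Phi(m+t)}t\,dm\ \longrightarrow\ \int U_i\,\psi f\,dm\qquad(t\to0).$$
Here we use that $\Phi'=0$ almost everywhere on $\{f=0\}$. Summing over $i$ and rearranging,
$$K\langle\psi\rangle\le Kp\,h(\langle u\rangle_{\rm ex}/p)+s\,\mathbb E\Big[W\sum_iY_i\Big],\qquad Y_i=\frac{\Phi(m_i)}{f(m_i)}\ell(\xi_i)-\psi(m_i).$$

The $Y_i$ are independent, with mean zero and variance at most $\mathbb E\psi^2+J\,\mathbb Eu^2$. Since $\operatorname{Var}W\le1/4$, the Cauchy–Schwarz inequality gives (S8). $\square$

### S3.2 Proof of Theorem 1(b)

Fix $y>R$ and an integer $n\ge2$. Constants in $O_n(\cdot)$ depend only on $n$. Write $\theta=h(R)$ and $z=z(R)$.

**The population.** For $1\le j\le n$ put
$$x_j=1+\frac jn(y-1),\qquad\lambda_j=\Big(1+\frac1n\Big)h(x_j),\qquad D=\frac{\Lambda}{\frac1n\sum_j\lambda_j},$$
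and let $b_j=jD/n$ for $0\le j\le n$. Concavity and monotonicity of $h$ give
$$\lambda_n/n\le\lambda_1\le\dots\le\lambda_n,\qquad\lambda_n\ge\theta,\qquad\Lambda\le D\lambda_n\le n\Lambda. \tag{S10}$$

Let $f$ be supported and continuous on $[0,D+1/\lambda_n]$, with $-f'/f=\lambda_j$ on $(b_{j-1},b_j)$ and $-f'/f=\lambda_n$ beyond $D$. This density is log-concave, with $f(D)=f(0)e^{-\Lambda}$ and $f(0)\ge\lambda_1$. It is stochastically smaller than the exponential distribution with rate $\lambda_1$.

**The best papers are near $D+z$.** For $0\le t\le D$,
$$\Pr(m\ge t)\ge\frac{f(t)}{2\lambda_n}\ge\frac1{2n}\,\frac BN\,e^{\lambda_1(D-t)} .$$
Independently, $\xi\ge z$ with probability $K/B$. Hence
$$\Pr(M<t+z)\le\exp\!\big(-e^{\lambda_1(D-t)}/(4n)\big)\le4n\,e^{-\lambda_1(D-t)} .$$

For $t<0$ we use $m\ge0$ and the log-concavity of $G$, which give $\Pr(M<t+z)\le G(t+z)^d\le e^{d\,g(z)t}$. Moreover $d\,g(z)=d\theta/R\ge\theta/2$. Integrating over $t<D$ and using (S3),
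$$Q^{\max}\ge D+z-(4n^2+2)/\theta. \tag{S11}$$

**The published papers fall short.** For $j<n$, let $u_j$ be the hat function with peak $1$ at $b_j$ and support $[b_{j-1},b_{j+1}]$. Let $u_n$ vanish up to $b_{n-1}$, rise linearly to $1$ at $D$, and equal $1$ thereafter. On the support of $f$,
$$\sum_ju_j\le1,\qquad m\le\sum_jb_ju_j(m)+1/\lambda_n .$$

Take $\Phi_j=u_jf$ for $j<n$, and $\Phi_n=u_nf\cdot(1-\lambda_n(m-D)_+)$. Each is Lipschitz on $\mathbb R$ with compact support. Direct differentiation gives
$$\psi_j\ge\lambda_ju_j-n/D,\qquad|\psi_j|\le2\lambda_nu_j+n/D .$$

Since $u_j\le nm/D$ and $\mathbb Em^2\le2/\lambda_1^2$, (S10) gives $\mathbb Eu_j^2=O_n(\Lambda^{-2})$ and $\mathbb E\psi_j^2=O_n(\lambda_n^2\Lambda^{-2})$. Put $p_j=\langle u_j\rangle$ and $R_j=\langle u_j\rangle_{\rm ex}$. Proposition 3 yields
$$\lambda_jp_j\le p_j\,h(R_j/p_j)+O_n\big((1+\chi)\lambda_n/\Lambda\big).$$

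For each $j$ there are two cases.

- If $R_j\le x_jp_j$, we use $\lambda_j-h(x_j)=\lambda_j/(n+1)$ to obtain $p_j=O_n((1+\chi)/\Lambda)$.
- If $R_j>x_jp_j$, then $\frac jn\,p_j\le(R_j-p_j)/(y-1)$.

By (S1), the terms $R_j-p_j$ are nonnegative and sum to at most $R-1$. Adding over $j$ and using (S10),
$$\langle m\rangle\le D\,\frac{R-1}{y-1}+O_n\Big(\frac{1+\chi}\theta\Big).$$
By (S2), $\langle\xi\rangle\le z+1/\theta$. Together with (S11), this shows that the loss is at least
$$D\,\frac{y-R}{y-1}-O_n\Big(\frac{1+\chi}\theta\Big).$$

**The constant.** Let $\bar h$ be the average of $h$ on $[1,y]$. Concavity gives $h(y)\le2\bar h$, so
$$\frac1n\sum_jh(x_j)\le\bar h+\frac{h(y)}n\le\Big(1+\frac2n\Big)\bar h .$$
Consequently
$$Q^{\max}-Q^*\ge\frac{\Lambda\,(y-R)}{(1+2/n)^2\int_1^yh}-O_n\Big(\frac{1+\chi}\theta\Big).$$
Choose $y$ within a factor $1+1/n$ of the infimum in (3). Since $\theta\ge\Theta(R)/2$ and $1+\chi=o(\Lambda)$, letting $n\to\infty$ slowly enough proves the claim. $\square$

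## S4 Fixed populations

We use one more property of the lottery, now with random self-assessments. Let the pressure be $\theta=h(x)$ and the claims be $m_i+z$, where $z=z(x)$.

If a paper misses its claim, then $q_i=A_i$. If it meets its claim, then $q_i\ge m_i+z$. In that case, given $A_i=a$, its self-assessment has density proportional to
$$f(m)\,e^{\theta m}\,\mathbf 1\{m\le a-z\}. \tag{S12}$$
The published set depends only on the indices, and papers are independent. So (S12) remains valid conditional on publication.

### S4.1 Proof of Theorem 2

Since the support of $f$ is unbounded above, (S3) gives $Q^{\max}\to\infty$.

**Above the critical capacity.** Let $R>R_c$. As the boundary case is excluded, $\theta=h(R)>\lambda$. Put
$$F(t)=\int_{-\infty}^tf(m)e^{\theta m}\,dm,\qquad\Delta(t)=\frac1{F(t)}\int_{-\infty}^tF .$$
By (S12), $\mathbb E[A_i-q_i\mid A_i=a]\le\Delta(a-z)$ for large $a$. Two applications of l'Hôpital's rule give $\Delta(t)\to1/(\theta-\lambda)$ as $t\to\infty$.

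Fix a large $a_0$. If paper $i$ is published with $A_i\le a_0$, then fewer than $K$ other indices exceed $a_0$. The latter event is independent of $E_i$, and its probability is exponentially small in $N$ because $K/N\to0$. Also $A_i-q_i\le E_i/\theta$. By (S5), the loss is therefore at most
$$\sup_{a>a_0}\Delta(a-z)+o(1).$$
Letting $a_0\to\infty$ proves the bound on the loss, and hence $Q^*/Q^{\max}\to1$.

**Attaining the share when $R\le R_c$.** If $R_c<\infty$, take $R'>R_c$. With probability $(R-1)/(R'-1)$, run the lottery for capacity $R'K$. Otherwise examine and publish $K$ random papers. This mechanism has capacity $B$, and its share tends to $(R-1)/(R'-1)$. Now let $R'\downarrow R_c$. If $R_c=\infty$, random selection attains the limit zero.

**No mechanism does better.** Let $R<R_c$ and let $\kappa$ be bounded. Fix $p_0$ with $(R-1)/(R_c-1)<p_0<1$. Choose a finite $\lambda'$ with
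$$h\big(1+(R-1)/p_0\big)<\lambda'<\lambda .$$
Increase $m_0$ so that $m_0\ge0$ and $-f'/f\ge\lambda'$ on $[m_0,\infty)$. Then
$$\Pr(m>t+t')\le e^{-\lambda't'}\Pr(m>t)\qquad(t\ge m_0,\ t'\ge0). \tag{S13}$$

Define $D$ by $\Pr(m>D)=K/N$, so that $D\to\infty$. Let $u$ be $0$ below $m_0$, linear on $[m_0,D]$ and $1$ above $D$. With $\Phi=uf$ we have $\psi\ge\lambda'u-1/(D-m_0)$.

Dominated convergence gives $\mathbb Eu^2\to0$ and $\mathbb E\psi^2\to0$. By Proposition 3 and (S1), uniformly over mechanisms,
$$\lambda'p\le p\,h\big(1+(R-1)/p\big)+o(1).$$
Hence $p\le p_0$ once $N/K$ is large. By (S13),
$$\langle m\rangle\le m_0+p_0D+\frac NK\,\mathbb E(m-D)_+\le m_0+p_0D+1/\lambda' .$$
With (S2), this gives $Q^*\le p_0D+O(1)$.

For $m_0\le t\le D$, (S13) shows that the largest of $d$ self-assessments is below $t$ with probability at most $\exp(-e^{\lambda'(D-t)}/2)$. Since $f$ has finite mean, the expectation of that largest value is at least $D-O(1)$. Choosing the highest self-assessment in each of $K$ groups gives $Q^{\max}\ge D-O(1)$.

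Thus $\limsup Q^*/Q^{\max}\le p_0$. Let $p_0$ decrease to $(R-1)/(R_c-1)$. $\square$

### S4.2 Proof of Theorem 3

Write $\theta=h(R)$ and $z=z(R)\ge0$.

**The lottery.** Let $X$ have density proportional to $f(m)e^{\theta m}$, whose mode is $m_R$. Fix $t\le m_R$. Given $X\le t$, the density of $t-X$ at $x\ge0$ is $e^{-x^2/(2v)}$ times a nonincreasing function. Its mean is therefore at most the half-normal mean, which is below $\sqrt v$.

Since $\mathbb E[X\mid X\le t]$ is nondecreasing in $t$,
$$\mathbb E[X\mid X\le t]\ge\min(t,m_R)-\sqrt v\qquad\text{for all }t.$$
By (S12), $\mathbb E[q_i\mid A_i]\ge\min(A_i,c)-\sqrt v$. The lottery publishes the $K$ largest indices, and the indices dominate the qualities. Hence $Q\ge Q^{\rm cap}-\sqrt v$.

**All mechanisms.** Take $u(m)=\min\{1,(m-m_R)_+/\sqrt v\}$ and $\Phi=uf$. Then $\psi=V'u-u'$, and $V''\ge1/v$ gives
$$\psi-\theta u\ge\frac{(m-m_R)_+-2\sqrt v}{v}.$$

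By (S1) and the concavity of $h$,
$$p\,\big[h(\langle u\rangle_{\rm ex}/p)-h(R)\big]\le Rh'(R)=\theta-z/\eta^2\le1/\eta .$$
The last step holds because $\eta\theta-z/\eta$ is the mean excess of a standard normal variable over $z/\eta\ge0$, which is below $1$.

Also $J=\eta^{-2}$ and $\mathbb E\psi^2\le2\int V'^2f+2/v$. Proposition 3 now gives
$$\langle(m-m_R)_+\rangle\le2\sqrt v+v/\eta+C'\kappa,$$
where $C'$ depends only on $f$ and $\eta$. By (S2), $\langle(\xi-z)_+\rangle\le1/h(2)\le2\eta$. Finally,
$$q\le\min(q,c)+(m-m_R)_++(\xi-z)_+ ,$$
and $\langle\min(q,c)\rangle\le Q^{\rm cap}$. Adding the three bounds proves the theorem. $\square$

**Proof of the Corollary.** Here $\eta^2=1-\rho^2$ and $m_R=\rho^2h(R)$. Since $z(R)\sim\eta\sqrt{2\log R}$, we obtain $c\sim\sqrt{2\log R}/\eta$.

Put $b=\sqrt{2\log(N/K)}$, which tends to infinity because $N/K\ge R$. The maximum of $d$ standard normal variables satisfies $\mathbb E|M-b|=O(1)$. By (S3) and (S4), $Q^{\max}=b+O(1)$. Grouping as in (S3) gives
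$$\mathbb E\min(c,M)\le Q^{\rm cap}\le\min(c,Q^{\max}).$$
Theorem 3 therefore gives $Q^*=\min(c,b)+O(1)$. $\square$

## S5 Robustness to review noise

Let $s=0$ and let errors be $\mathcal N(0,\eta^2)$. Suppose that examination returns the score $q_i+\zeta_i$, where the $\zeta_i\sim\mathcal N(0,\nu^2)$ are independent. Put $\tau^2=\eta^2+\nu^2$, and run the claim lottery on scores with pressure $(\eta/\tau)h(R)$.

Propositions 1 and 2 apply with $\xi_i+\zeta_i$ as the error. The expected average of the $K$ best scores is at least $Q^{\max}$. By (2) and (S4), the loss in true quality is at most
$$\frac\tau\eta\cdot\frac{1+\log(N/B)}{h(R)}+\nu\sqrt{2\log(N/K)} .$$

Now let the announced capacity set the noise through the power law of [8], so that $\nu=\sigma(B/N)^\beta$. Fix $\sigma,\eta,\beta>0$, and let $R=(N/K)^\gamma$ for a fixed $\gamma\in(0,1)$. As $N/K\to\infty$, the second term vanishes and $\tau/\eta\to1$. Theorem 1(b) still applies, so the optimal worst-case loss is again given by (4).
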